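\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

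\begin{document}

\title{A Harnack Inequality for the Generalized Bregman Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The generalized Bregman distance is built from a monotone operator and needs no convex potential. We show that its Fitzpatrick version supports a regularity theory of the kind that Caffarelli and Guti\'errez developed on Bregman balls. Let $S$ be an angle-bounded operator, for instance a $3$-cyclically monotone one, that carries one convex body in $\RR^n$ onto another and distorts volume by a bounded factor. Let $A$ be a measurable, possibly nonsymmetric, matrix field comparable to $(\nabla S)^{-1}$. We prove Harnack's inequality for $\dive(A\nabla u)=0$ on the balls of the Fitzpatrick distance. The balls may meet the boundary, where the natural boundary condition is imposed. The constant depends only on the dimension and on the three bounds just named, although the equation may be arbitrarily far from uniformly elliptic. Under the same hypotheses, and in every dimension, solutions of $\dive(A\nabla u)=\dive F$ with $F$ bounded are H\"older continuous up to the boundary.
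\end{abstract}

\section{Introduction}

In what follows, $X$ and $Y$ are convex bodies in $\RR^n$, that is, compact convex sets with nonempty interior. We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for the volume of $E$, and $\varphi_E=\fint_E\varphi$ for the mean of $\varphi$ over $E$.

Bregman \cite{Bre67} attached to a differentiable convex function $f$ the distance
\[
\D_f(x,y)=f(x)-f(y)-\scal{x-y}{\nabla f(y)}.
\]
Burachik and Mart\'inez-Legaz \cite{BML18} replaced $\nabla f$ by a maximally monotone operator together with one of its representative functions. Burachik, Dao, and Lindstrom \cite{BDL21} named the result the \emph{generalized Bregman distance} (GBD) and began to determine which properties of $\D_f$ survive. They treated convexity and coercivity, and later envelopes and proximity operators \cite{BDL21b}. For a continuous monotone operator $S$ on $X$, the smallest GBD comes from the Fitzpatrick function \cite{Fit88}. It is
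\begin{equation}\label{e:D}
\D(x,y):=\sup_{z\in X}\scal{x-z}{Sz-Sy},\qquad\text{with balls}\quad B(y,t):=\{x\in X:\D(x,y)<t\}.
\end{equation}

Some of the deepest properties of Bregman distances come from the theory of the Monge--Amp\`ere equation, where their balls are called sections. Suppose that $\det\nabla^2f$ lies between two positive constants. The eigenvalues of $\nabla^2 f$ may still degenerate \cite{Wan95}. Nevertheless, the sections behave like the balls of a doubling metric space \cite{AFT98,Caf92}. Caffarelli and Guti\'errez \cite{CG97} proved that nonnegative solutions of
\[
\tr\big((\nabla^2f)^{-1}\nabla^2u\big)=0
\]
satisfy Harnack's inequality on them, with a uniform constant. The matrix $(\nabla^2f)^{-1}$ is the preconditioner of mirror descent, and their theorem says that $\D_f$ describes the associated diffusion at every scale.

We ask whether the GBD does the same for $(\nabla S)^{-1}$ when $S$ is not a gradient. The proof in \cite{CG97} does not transfer. It uses $f$ itself as a barrier, through the identity $\tr((\nabla^2f)^{-1}\nabla^2f)=n$, and now there is no $f$. Nor is $\D(\cdot,y)$ a substitute, because its Hessian at $x$ is governed by $\nabla S$ at the maximizer $z$ in \eqref{e:D}, and not at $x$.

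\subsection{Outline and contributions}

Section~\ref{s:prelim} introduces our two hypotheses on $S\colon X\to Y$. They are angle-boundedness, with constant $\kappa$, and bounded distortion of volume, with constant $\Lambda$. No smoothness of $S$, $X$, or $Y$ is assumed.

Section~\ref{s:geometry} prepares the ground. We show that $\D$ is a quasi-metric, and we estimate the means of $\nabla S$ and $(\nabla S)^{-1}$ over its balls. For gradients, this geometry goes back to Caffarelli \cite{Caf92}; see also \cite{AFT98,JS22,SY18}. The argument given here uses only the convexity of the Fitzpatrick function in each variable and a comparison of volumes.

Section~\ref{s:harnack} contains the main results. Let $A$ be measurable and comparable to $(\nabla S)^{-1}$ with constant $L$, in the sense of \eqref{e:A}. Theorem~\ref{t:harnack} states that a nonnegative solution of $\dive(A\nabla u)=0$ in $B(y,2t)$, with the natural boundary condition on $\partial X$, satisfies
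\[
\sup_{B(y,t)}u\le C(n,\kappa,\Lambda,L)\inf_{B(y,t)}u .
\]
This holds for every $y\in X$ and every $t>0$. It covers the linearization of $\det\nabla S$ along gradient perturbations, which for $S=\nabla f$ is the operator of \cite{CG97}. Theorem~\ref{t:flux} gives H\"older continuity on all of $X$ when the right-hand side is the divergence of a bounded field.

We know of no earlier results of this kind for operators that are not gradients. For gradients, Poincar\'e and Sobolev inequalities on interior sections are due to Tian and Wang \cite{TW08} and to Maldonado \cite{Mal13,Mal14}. Interior H\"older estimates with a divergence on the right-hand side were obtained by Loeper \cite{Loe05} for nearly constant determinant, by Le \cite{Le18} in the plane, and by L.~Wang \cite{LW25} in higher dimensions under an integrability assumption on the Hessian. The theorem of \cite{CG97} is local and permits more general determinants, so ours does not contain it. Ours requires a convex image, and in return it reaches the boundary, allows rough coefficients in divergence form, and needs no potential.

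Our proof uses functions of $\D(\cdot,y)$ as cutoffs. We have no pointwise bound for their energy density, but its mass on small balls decays fast enough to give a trace inequality. Absorbing cutoffs in this way is an idea from analysis on fractals and metric spaces \cite{Ant25,BB04}, and it is related to the two-weight method of \cite{CW86}. Section~\ref{s:conclusion} lists some remaining questions.

\section{Preliminaries on angle-bounded operators}\label{s:prelim}

\subsection{Hypotheses and examples}

From now on, $S\colon X\to Y$ is a Borel map, $\kappa,\Lambda\ge1$, and
\begin{align}
&\scal{x-z}{Sz-Sy}\le\kappa\scal{x-y}{Sx-Sy} &&\text{for all }x,y,z\in X,\tag{H1}\label{H1}\\
&\Lambda^{-1}|E|\le|S^{-1}(E)|\le\Lambda|E| &&\text{for all Borel sets }E\subseteq Y.\tag{H2}\label{H2}
\end{align}
Condition \eqref{H1} is the \emph{angle-boundedness} of Brezis and Browder \cite{BrB75}. Taking $z=x$ shows that $S$ is monotone, and the case $\kappa=1$ is exactly $3$-cyclic monotonicity. We put
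\[
\rho(x,y):=\scal{x-y}{Sx-Sy},
\]
so that \eqref{H1} reads $\D\le\kappa\rho$. A constant is \emph{structural} if it depends only on $n,\kappa,\Lambda$ and, once it has been introduced, $L$. The letters $c$ and $C$ denote positive structural constants that may change from line to line.

\begin{remark}[$\D$ is a GBD]
We shall see that $S$ is continuous. Its sum with the normal cone operator $N_X$ is then maximally monotone \cite[Example~12.48]{RW}. Since $\scal{x-z}{\nu}\le0$ for $x\in X$ and $\nu\in N_X(z)$, the Fitzpatrick function $h$ of this sum satisfies $h(x,Sy)-\scal{x}{Sy}=\D(x,y)$ on $X\times X$. Thus $\D$ is the distance $\D_S^h$ of \cite{BDL21}.
\end{remark}

\begin{example}[Operators satisfying the hypotheses]\label{ex:basic}
Consider probability densities on $X$ and $Y$ that are bounded away from $0$ and $\infty$. Every map transporting the first to the second satisfies \eqref{H2}. If its quadratic cost cannot be lowered by permuting the images of three points, it also satisfies \eqref{H1}, with $\kappa=1$. The optimal map is a special case.

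Every $a$-strongly monotone, $b$-Lipschitz map satisfies the inequality in \eqref{H1} with constant $b^2/(4a^2)$, because
\begin{equation}\label{e:ab}
\scal{x-z}{Sz-Sy}\le b\|x-y\|\,\|z-y\|-a\|z-y\|^2 .
\end{equation}
\end{example}

\begin{example}[Degeneracy with constant Jacobian]
Let $X=Y$ be the unit disc and $\kappa=\Lambda=1$. By uniqueness of optimal maps, the identity is the only gradient in this class. We show that the ratio of the eigenvalues of $\nabla S(0)$ is nevertheless unbounded over the class.

Let $\phi$ be a short-time flow map of a smooth Hamiltonian that is supported in the open disc and equals $x_1x_2$ near $0$. We can arrange that $\|\nabla\phi-I\|\le1/10$ and $\nabla\phi(0)=\diag(\lambda,\lambda^{-1})$ with $\lambda>1$. Suppose that $S$ is a smooth, strongly monotone, area-preserving diffeomorphism of the disc, that $\nabla S(0)=G^2$ with $G$ positive diagonal, and that the inequality in \eqref{H1} holds with a constant $k\in[1/2,1)$. For small $r>0$, set
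\[
S_rx:=S\big(rG^{-1}\phi(Gx/r)\big),\qquad\text{so that}\quad\nabla S_r(0)=G^2\diag(\lambda,\lambda^{-1}).
\]
On a fixed convex neighbourhood of $0$ we have $\|G^{-1}\nabla S_rG^{-1}-I\|\le1/8$. By \eqref{e:ab}, applied after this linear change of variables, the inequality in \eqref{H1} holds there with constant $1/2$. The maps $S_r$ are uniformly Lipschitz and uniformly strongly monotone. They converge uniformly to $S$ and agree with it outside shrinking neighbourhoods of $0$.

Fix $k'\in(k,1)$. A triple that violates the inequality for $S_r$ with constant $k'$ has $\|z-y\|=O(\|x-y\|)$, by \eqref{e:ab}. A limit of such triples as $r\to0$ cannot have $x\neq y$, since $S$ has constant $k$. It cannot have $x=y=z=0$, by the bound near $0$. It cannot have $x=y=z\ne0$, since $S_r=S$ near such a point. Hence $S_r$ has constant $k'$ for small $r$. Starting from the identity and repeating $j$ times gives $\nabla S(0)=\diag(\lambda^j,\lambda^{-j})$.
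\end{example}

\begin{example}[Monotonicity is not enough]\label{ex:rot}
The rotation $S$ of the unit disc by $\pi/2$ is monotone and satisfies \eqref{H2}. Here $\D(x,0)=\|x\|$, and $(\nabla S)^{-1}$ is a constant skew matrix. Every smooth function therefore solves $\dive((\nabla S)^{-1}\nabla u)=0$ in $B(0,1/2)$, and $u=\|\cdot\|^2$ violates Harnack's inequality.
\end{example}

\subsection{Convex sets}

\begin{fact}\label{f:convex}
Let $P\subset\RR^n$ be bounded and convex, with nonempty interior.
\begin{enumerate}
\item\label{f:centroid} If $P$ is closed and has centroid $p$, then $P-P\subseteq(n+1)(P-p)$.
\item\label{f:slab} If $\ell\ne0$ is linear and $I$ is an interval, then $|P\cap\ell^{-1}(I)|\le n|P|\,|I|/\osc_P\ell$.
\item\label{f:chord} If $0\ne e\in P-P$, then the projection of $P$ on $e^\perp$ has $(n-1)$-volume at most $n|P|/\|e\|$.
\item\label{f:poincare} If $\varphi\in W^{1,1}(\inte P)$, then $\fint_P|\varphi-\varphi_P|\le2^n\fint_P\sup_{e\in P-P}|\scal{e}{\nabla\varphi}|$.
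\item\label{f:sup} If $V$ is a bounded set spanning $\RR^n$ and $q$ is a measurable field of nonnegative quadratic forms, then $\fint_P\sup_{e\in V}q(e)\le n^2\sup_{e\in V}\fint_Pq(e)$.
\end{enumerate}
\end{fact}

These statements are classical. Item \ref{f:centroid} follows from Minkowski's inclusion $p-P\subseteq n(P-p)$. Items \ref{f:slab} and \ref{f:chord} follow by inscribing a double cone, after a Steiner symmetrization in the second case. Item \ref{f:poincare} follows by integrating along segments. For \ref{f:sup}, choose $e_1,\dots,e_n\in\overline V$ maximizing the absolute value of the determinant. By Cramer's rule, every $e\in V$ has coordinates in $[-1,1]$ in this basis, so $q(e)\le n\sum_iq(e_i)$.

\section{The balls of the Fitzpatrick distance}\label{s:geometry}

\subsection{A quasi-triangle inequality}

Let $\Gamma\subseteq X\times Y$ be the closure of the graph of $S$. It projects onto $X$ and, by \eqref{H2} and compactness, onto $Y$. The inequality \eqref{H1} extends to triples of points of $\Gamma$. For points $p_i=(x_i,v_i)$ of $\Gamma$, we write $\rho(p_i,p_j):=\scal{x_i-x_j}{v_i-v_j}\ge0$.

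\begin{lemma}\label{l:key}
There is a structural $K_0\ge2$ such that, if $p_0,p_1,p_2\in\Gamma$ and $\rho(p_0,p_1),\rho(p_0,p_2)\le t$, then
\[
|\scal{x_1-x_0}{v_2-v_0}|\le K_0t\qquad\text{and}\qquad\rho(p_1,p_2)\le K_0t .
\]
\end{lemma}

\begin{proof}
We may assume that $t>0$ and, after translating $X$ and $Y$, that $p_0=(0,0)$. Define finite convex functions
\[
f(x):=\max_{(z,w)\in\Gamma}\scal{x-z}{w},\qquad g(v):=\max_{(z,w)\in\Gamma}\scal{z}{v-w}.
\]
Both vanish at $0$. For $(z,w)\in\Gamma$ we have
\begin{equation}\label{e:fg}
f(z)\le\kappa\scal zw,\qquad g(w)\le\kappa\scal zw,\qquad\scal zw\le g(2w).
\end{equation}
The first two inequalities are instances of \eqref{H1}, and the third follows from the definition of $g$. Put $m:=2(n+1)\kappa^2$ and consider the convex bodies
\[
P:=\{x\in X:f(x)\le\kappa t\},\qquad Q:=\{v\in Y:g(v)\le mt\}.
\]
Then $0,x_1\in P$ and $0,v_2\in Q$.

If $Sz\in Q/(2m)$, then $g(2Sz)\le t$ by convexity, and so $z\in P$ by \eqref{e:fg}. Since $Q/(2m)\subseteq Y$, hypothesis \eqref{H2} gives
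\begin{equation}\label{e:QP}
|Q|\le\Lambda(2m)^n|P|.
\end{equation}

Next, let $p$ be the centroid of $P$ and let $z\in(p+P)/2$. For $e\in P-P$, Fact~\ref{f:convex}\ref{f:centroid} shows that $z+e/(2n+2)\in P$. By the definition of $f$, this implies $\scal{e}{Sz}\le2(n+1)\kappa t$. The choice $e=z$, together with \eqref{e:fg}, gives $Sz\in Q$. The choices $e=\pm x_1$ give $|\scal{x_1}{Sz}|\le mt$. If $x_1\neq0$, then \eqref{H2} and Fact~\ref{f:convex}\ref{f:slab} yield
\[
2^{-n}|P|\le\Lambda\,\big|\{v\in Q:|\scal{x_1}{v}|\le mt\}\big|\le\frac{2nm\Lambda t\,|Q|}{\osc_Q\scal{x_1}{\cdot}} .
\]
Combining this with \eqref{e:QP}, we obtain $|\scal{x_1}{v_2}|\le\osc_Q\scal{x_1}{\cdot}\le Ct$. The same bound holds for $|\scal{x_2}{v_1}|$, and expanding $\rho(p_1,p_2)$ completes the proof.
\end{proof}

Set $\theta:=1/(2K_0)$. Define $\alpha\in(0,1)$ by $\theta^\alpha=1-1/K_0$, and put $\gamma:=\alpha/(1+\alpha)\in(0,1/2)$.

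\begin{lemma}\label{l:segment}
Let $p_0,p_1\in\Gamma$.
\begin{enumerate}
\item\label{l:decay} Let $p=(x,v)\in\Gamma$ and $s\in(0,1)$. If $x=x_0+s(x_1-x_0)$ or $v=v_0+s(v_1-v_0)$, then $\rho(p_0,p)\le2s^{1+\alpha}\rho(p_0,p_1)$.
\item\label{l:lower} There is $(z,w)\in\Gamma$ with $\scal{x_1-z}{w-v_0}\ge\rho(p_0,p_1)/(2K_0^2)$.
\item\label{l:cross} If $p_2\in\Gamma$, $0<\tau\le t$, $\rho(p_0,p_1)\le\tau$, and $\rho(p_0,p_2)\le t$, then
\[
|\scal{x_1-x_0}{v_2-v_0}|+|\scal{x_2-x_0}{v_1-v_0}|\le4K_0\tau^\gamma t^{1-\gamma}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:decay}: The two cases are symmetric, so we treat the first. For $r\in(0,1)$, choose $p_r=(x_r,v_r)\in\Gamma$ with $x_r=x_0+r(x_1-x_0)$, taking $p_s=p$. The function $\psi(r):=\scal{x_1-x_0}{v_r-v_0}$ on $[0,1]$ satisfies $\psi(0)=0$ and $\rho(p_a,p_b)=(b-a)(\psi(b)-\psi(a))$. In particular, it is nondecreasing. For $0<\lambda<1$, Lemma~\ref{l:key} with base point $p_{\lambda r}$ gives
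\begin{equation}\label{e:psi}
\psi(r)\le K_0\max\big\{\lambda\psi(\lambda r),\ (1-\lambda)(\psi(r)-\psi(\lambda r))\big\}.
\end{equation}
Take $\lambda=\theta$. Since $K_0\theta\psi(\theta r)\le\psi(r)/2$, we get $\psi(\theta r)\le\theta^\alpha\psi(r)$. Iteration gives $\psi(s)\le\theta^{-\alpha}s^\alpha\psi(1)\le2s^\alpha\psi(1)$, which is the claim.

\ref{l:lower}: Taking $r=1$ and $\lambda=1-\theta$ in \eqref{e:psi} gives, in the same way, $\psi(1-\theta)\ge\psi(1)/K_0$. Choose $(z,w)=p_{1-\theta}$.

\ref{l:cross}: By Lemma~\ref{l:key}, we may assume that $\tau<t$. Let $s:=(\tau/t)^{1-\gamma}$. By \ref{l:decay}, a point $p\in\Gamma$ with second coordinate $v_0+s(v_2-v_0)$ satisfies $\rho(p_0,p)\le2\tau$. Lemma~\ref{l:key} now gives $s|\scal{x_1-x_0}{v_2-v_0}|\le2K_0\tau$. The other term is handled symmetrically.
\end{proof}

\begin{proposition}[Geometry of $\D$]\label{p:geometry}
The map $S$ is a homeomorphism of $X$ onto $Y$. With $K:=2\kappa K_0^3$, the following hold for all $x,y,z\in X$ and $t>0$.
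\begin{enumerate}
\item\label{g:equiv} $\rho(x,y)/(2K_0^2)\le\D(x,y)\le\kappa\rho(x,y)$.
\item\label{g:triangle} $\D(x,z)\le K\max\{\D(x,y),\D(y,z)\}$, and the arguments of either term on the right may be interchanged.
\item\label{g:max} If $z$ attains the supremum defining $\D(x,y)$, then $\rho(z,y)\le C\rho(x,y)$.
\item\label{g:double} The balls $B(y,t)$ are convex and open in $X$, and they form a neighbourhood base at $y$. Moreover, $|B(y,st)|\ge s^n|B(y,t)|$ for $0<s\le1$.
\item\label{g:engulf} If $x\in B(y,t)$, then $B(x,t)\subseteq B(y,Kt)$, $B(y,t)\subseteq B(x,Kt)$, and $B(x,ct)\subseteq B(y,2t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:segment}\ref{l:cross} with $t=\diam X\cdot\diam Y$, and let $p_2$ range over $\Gamma$. Since $X$ and $Y$ have interior points, we obtain
\begin{equation}\label{e:holder}
\|x_1-x_0\|+\|v_1-v_0\|\le C'\rho(p_0,p_1)^\gamma\qquad(p_0,p_1\in\Gamma),
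\end{equation}
where $C'$ also depends on $X$ and $Y$. Two points of $\Gamma$ with a common coordinate therefore coincide. Being compact, $\Gamma$ is the graph of a homeomorphism, which must be $S$.

\ref{g:equiv} \& \ref{g:triangle}: Combine \eqref{H1}, Lemma~\ref{l:segment}\ref{l:lower}, and Lemma~\ref{l:key}.

\ref{g:max}: Since $\D(x,y)\ge0$, we have $\rho(z,y)\le\scal{x-y}{Sz-Sy}$. If $\rho(z,y)>\rho(x,y)$, then Lemma~\ref{l:segment}\ref{l:cross} bounds the right-hand side by $4K_0\rho(x,y)^\gamma\rho(z,y)^{1-\gamma}$, and the claim follows.

\ref{g:double}: The function $\D(\cdot,y)$ is convex and Lipschitz, and it vanishes at $y$. Hence $y+s(B(y,t)-y)\subseteq B(y,st)$. The balls shrink to $y$ by \eqref{e:holder} and \ref{g:equiv}.

\ref{g:engulf}: The first two inclusions follow from \ref{g:triangle}. For the third, let $z\in B(x,\tau)$ with $\tau\le t$, and let $z'$ attain the supremum defining $\D(z,y)$. By \ref{g:equiv}--\ref{g:max}, we have $\rho(z,x)\le C\tau$ and $\rho(z',x),\rho(y,x)\le Ct$. Lemma~\ref{l:segment}\ref{l:cross}, with base point $(x,Sx)$, gives
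\[
\D(z,y)-\D(x,y)\le\scal{z-x}{Sz'-Sy}\le C\tau^\gamma t^{1-\gamma}.
\]
This is at most $t$ when $\tau=ct$ and $c$ is small.
\end{proof}

We use \ref{g:double} and \ref{g:engulf} without comment to compare volumes of balls. We also need the Vitali covering property. From a family of balls with radii in $\{2^{-i}t:i\ge0\}$, select disjoint balls $B(x_k,\tau_k)$ greedily, in order of decreasing radius. By \ref{g:triangle}, the balls $B(x_k,K\tau_k)$ then cover all centres of the original family.

\subsection{Means of the derivative and of its inverse}

The monotone maps $S$ and $S^{-1}$ are differentiable almost everywhere, by Mignot's theorem; see \cite[Theorem~3.2]{AA99}. Write $M:=\nabla S$. By \eqref{H2}, for almost every $x$ the map $S^{-1}$ is differentiable at $Sx$, and then its derivative there is $M(x)^{-1}$.

Apply \eqref{H1} to the points $y+r\xi$, $y$, and $y+r\zeta$, and let $r\to0$. This gives $\scal{\xi-\zeta}{M\zeta}\le\kappa\scal{\xi}{M\xi}$. Replacing $\zeta$ by its real multiples, we find
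\begin{equation}\label{e:sector}
\scal{\xi}{M\zeta}^2\le4\kappa\scal{\xi}{M\xi}\scal{\zeta}{M\zeta}.
\end{equation}
Since $M$ is invertible, its symmetric part is positive definite. Therefore
\[
\|\ell\|_S:=\scal{\ell}{M^{-1}\ell}^{1/2}
\]
is a Euclidean norm at almost every point of $X$; we suppress the point from the notation. From \eqref{e:sector},
\begin{equation}\label{e:CS}
|\scal{e}{\ell}|\le2\sqrt\kappa\,\scal{e}{Me}^{1/2}\|\ell\|_S,\qquad
|\scal{M^{-1}\ell}{\ell'}|\le2\sqrt\kappa\,\|\ell\|_S\|\ell'\|_S .
\end{equation}
Applying \eqref{H2} to images of small Euclidean balls also gives $\Lambda^{-1}\le\det M\le\Lambda$ almost everywhere.

\begin{proposition}[Decay of means]\label{p:means}
Put $U(x,t):=B(x,t)-B(x,t)$ and $V(x,t):=S(B(x,t))-S(B(x,t))$. For $x\in X$ and $0<\tau\le t$,
\begin{equation}\label{e:means}
\fint_{B(x,\tau)}\Big(\sup_{e\in U(x,t)}\scal{e}{Me}+\sup_{\ell\in V(x,t)}\|\ell\|_S^2\Big)\le Ct\Big(\frac\tau t\Big)^{2\gamma-1}.
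\end{equation}
\end{proposition}

\begin{proof}
First let $\tau=t$ and $B:=B(x,t)$. By Fact~\ref{f:convex}\ref{f:sup}, it suffices to treat a fixed $e$ and a fixed $\ell$. The function $r\mapsto\scal{e}{S(z+re)}$ is nondecreasing, so the integral of its derivative is at most its oscillation. Fubini's theorem, Fact~\ref{f:convex}\ref{f:chord}, and Lemma~\ref{l:key} give
\[
\int_B\scal{e}{Me}\le n|B|\osc_B\scal{e}{S(\cdot)}\le Ct|B|.
\]
For $\ell$ we use the right distance. The set $Q:=\{v\in Y:\D(x,S^{-1}v)<Kt\}$ is convex by \eqref{e:D}, and $S(B)\subseteq Q\subseteq S(B(x,K^2t))$. Changing variables by \eqref{H2} and repeating the argument for $S^{-1}$ on $Q$, we get
\[
\int_B\|\ell\|_S^2\le\Lambda\int_Q\scal{\ell}{\nabla(S^{-1})\ell}\le Ct|Q|\le Ct|B|.
\]

Now let $\tau<t$ and $s:=(\tau/t)^{1-\gamma}$. Lemma~\ref{l:segment}\ref{l:decay} shows that $sU(x,t)\subseteq U(x,C\tau)$ and $sV(x,t)\subseteq V(x,C\tau)$. By the first case, applied on $B(x,C\tau)$, the left-hand side of \eqref{e:means} is at most $C\tau/s^2=Ct(\tau/t)^{2\gamma-1}$.
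\end{proof}

Large balls equal $X$. Hence $\tr M$ and $\tr M^{-1}$ are integrable on $X$.

\section{A regularity theory on generalized Bregman balls}\label{s:harnack}

\subsection{Poincar\'e and trace inequalities}

Let $H$ be the closure of the Lipschitz functions on $X$ in the space of those $\varphi\in W^{1,1}(\inte X)$ for which
\[
\|\varphi\|_H^2:=\int_X\|\nabla\varphi\|_S^2+\Big(\int_X\varphi\Big)^2<\infty .
\]
Lipschitz functions have finite norm because $\tr M^{-1}$ is integrable. The norm dominates that of $W^{1,1}$, by \eqref{e:CS} and the integrability of $\tr M$. Thus $H$ is a Hilbert space. If $\varphi\in H$ and $G\colon\RR\to\RR$ is Lipschitz and piecewise $C^1$, then $G(\varphi)\in H$, by approximation and weak compactness, and the usual chain rule holds. For $\varphi\in H$, put
\[
\E(\varphi;y,t):=t\fint_{B(y,t)}\|\nabla\varphi\|_S^2,\qquad
\N(\varphi;y,t):=\E(\varphi;y,t)^{1/2}+\fint_{B(y,t)}|\varphi| .
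\]

The next argument is the one used for gradients in \cite{Mal14}.

\begin{lemma}[Poincar\'e inequality]\label{l:poincare}
For $\varphi\in H$ and $B=B(y,t)$, we have $\fint_B|\varphi-\varphi_B|\le C\,\E(\varphi;y,t)^{1/2}$.
\end{lemma}

\begin{proof}
By Fact~\ref{f:convex}\ref{f:poincare} and \eqref{e:CS}, the left-hand side is at most $C\fint_B\|\nabla\varphi\|_S\sup_{e\in U(y,t)}\scal{e}{Me}^{1/2}$. Apply the Cauchy--Schwarz inequality and \eqref{e:means} with $\tau=t$.
\end{proof}

The energy of our cutoffs on $B(y,t)$ will be controlled by the weight
\[
\sigma_{y,t}:=1+t^{-1}\|\nabla\D(\cdot,y)\|_S^2 .
\]
At almost every $z$, the gradient of $\D(\cdot,y)$ equals $Sz'-Sy$, where $z'$ attains the supremum defining $\D(z,y)$. If $x,z\in B(y,t)$, this vector lies in $V(x,Ct)$ by Proposition~\ref{p:geometry}. Since $2\gamma-1<0$, Proposition~\ref{p:means} gives
\begin{equation}\label{e:morrey}
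\int_{B(x,\tau)\cap B(y,t)}\sigma_{y,t}\le C\Big(\frac\tau t\Big)^{2\gamma-1}|B(x,\tau)|
\qquad\big(x\in B(y,t),\ 0<\tau\le Kt\big).
\end{equation}
In particular, $\fint_{B(y,t)}\sigma_{y,t}\le C$. What matters in \eqref{e:morrey} is that the exponent exceeds $-1$. We exploit this by a telescoping argument in the manner of \cite{FPW98,HK00}.

\begin{proposition}[Trace inequality]\label{p:trace}
Let $q:=2+2\gamma/n$. For $\varphi\in H$, $y\in X$, and $t,\lambda>0$, with $N:=\N(\varphi;y,Kt)$,
\[
\fint_{B(y,t)}\sigma_{y,t}\,(|\varphi|-\lambda)_+^2\le CN^q\lambda^{2-q}
\qquad\text{and}\qquad
\fint_{B(y,t)}\sigma_{y,t}\,\varphi^2\le CN^2 .
\]
\end{proposition}

\begin{proof}
By Fatou's lemma and homogeneity, we may assume that $\varphi$ is Lipschitz and $N=1$. Write $B:=B(y,t)$ and $\omega(E):=|B|^{-1}\int_{E\cap B}\sigma_{y,t}$. Since $\omega(B)\le C$ and $q>2$, both inequalities follow by integration from
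\begin{equation}\label{e:weak}
\omega(\{|\varphi|>\lambda\})\le C\lambda^{-q},
\end{equation}
and it suffices to prove \eqref{e:weak} for $\lambda$ larger than a structural constant.

Let $x\in B$ with $|\varphi(x)|>\lambda$. The balls $B_i:=B(x,2^{-i}t)$, $i\ge0$, lie in $B(y,Kt)$ and shrink to $x$. Moreover, $|\varphi_{B_0}|\le C\le\lambda/2$. By Lemma~\ref{l:poincare},
\[
\frac\lambda2\le\sum_{i\ge0}|\varphi_{B_{i+1}}-\varphi_{B_i}|\le C\sum_{i\ge0}\E(\varphi;x,2^{-i}t)^{1/2}.
\]
Hence there is $s=s_x\in\{2^{-i}:i\ge0\}$ with $\E(\varphi;x,st)\ge c\lambda^2s^\gamma$. It follows that
\[
e_x:=\frac{t}{\lambda^2|B|}\int_{B(x,st)}\|\nabla\varphi\|_S^2\ \ge\ cs^{\gamma-1}\frac{|B(x,st)|}{|B|}\ \ge\ cs^n .
\]
Using \eqref{e:morrey} and then both of these lower bounds, we obtain
\[
\omega(B(x,Kst))\le Cs^{2\gamma-1}\frac{|B(x,st)|}{|B|}\le Cs^\gamma e_x\le Ce_x^{q/2}.
\]
Select disjoint balls $B(x_k,s_{x_k}t)$ by the Vitali property. They lie in $B(y,Kt)$, so $\sum_ke_{x_k}\le C\lambda^{-2}$. Therefore $\omega(\{|\varphi|>\lambda\})\le C\sum_ke_{x_k}^{q/2}\le C\lambda^{-q}$.
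\end{proof}

As a first consequence, the $\D$-diameter of $X$ determines the relaxation time of the diffusion with energy $\int_X\|\nabla\varphi\|_S^2$, up to structural factors.

\begin{corollary}[Spectral gap]\label{c:gap}
Let $\Delta:=\max_{X\times X}\D$. The least constant $C_P$ such that $\fint_X(\varphi-\varphi_X)^2\le C_P\fint_X\|\nabla\varphi\|_S^2$ for all $\varphi\in H$ satisfies $c\Delta\le C_P\le C\Delta$.
\end{corollary}

\begin{proof}
Every ball of radius $2\Delta$ equals $X$, so the upper bound follows from Proposition~\ref{p:trace} and Lemma~\ref{l:poincare}. For the lower bound, choose $x,y$ with $\D(x,y)=\Delta$ and put $\varphi:=\scal{\cdot}{Sx-Sy}$. Its oscillation is at least $\Delta/\kappa$, so its variance is at least $c\Delta^2$ by Fact~\ref{f:convex}\ref{f:slab}. On the other hand, $\fint_X\|\nabla\varphi\|_S^2\le C\Delta$ by \eqref{e:means}.
\end{proof}

\subsection{Harnack's inequality}

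Fix $L\ge1$ and a measurable matrix field $A$ on $X$ such that, almost everywhere,
\begin{equation}\label{e:A}
\scal{A\xi}{\xi}\ge L^{-1}\|\xi\|_S^2,\qquad|\scal{A\xi}{\zeta}|\le L\|\xi\|_S\|\zeta\|_S\qquad(\xi,\zeta\in\RR^n).
\end{equation}

\begin{remark}[The linearized operator]
By \eqref{e:CS}, the matrices $M^{-1}$ and $\adj M=(\det M)M^{-1}$ satisfy \eqref{e:A} with $L=2\sqrt\kappa\Lambda$. So do their transposes and symmetric parts. For smooth $S$ and $u$, Piola's identity gives
\[
\dive\big((\adj M)\nabla u\big)=\tr\big((\adj M)\nabla^2u\big)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\det\nabla(S+\varepsilon\nabla u).
\]
For $S=\nabla f$, this is the linearized Monge--Amp\`ere operator.
\end{remark}

Let $\Omega$ be open in $X$. We call $u$ a \emph{solution in $\Omega$} if it agrees on each compact subset of $\Omega$ with an element of $H$, and if
\[
\int_\Omega\scal{A\nabla u}{\nabla\varphi}=0
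\]
for every Lipschitz $\varphi$ on $X$ with compact support in $\Omega$. Test functions need not vanish on $\Omega\cap\partial X$. The definition thus expresses $\dive(A\nabla u)=0$ together with zero conormal derivative on $\Omega\cap\partial X$. No boundary condition is imposed when $\Omega\subseteq\inte X$.

By a \emph{cutoff} we mean a function $\eta=\chi(\D(\cdot,y))$, where $\chi=1$ on $[0,a]$, $\chi=0$ on $[b,\infty)$, and $\chi$ is affine on $[a,b]$, for some $0<a<b$. If $b\le t$, then
\begin{equation}\label{e:cutoff}
\|\nabla\eta\|_S^2\le t(b-a)^{-2}\sigma_{y,t}\,\mathbf 1_{B(y,t)}.
\end{equation}
By Proposition~\ref{p:trace}, multiplication by $\eta$ is continuous on $H$. Therefore $\eta^2\varphi$ is a legitimate test function whenever $\varphi\in H$ and $\eta$ has compact support in $\Omega$.

Let $u$ be a solution and put $v=G(u)$. Here either $G$ is affine, or $u\ge0$ and $G(r)=-\log(r+\varepsilon)$ with $\varepsilon>0$. Testing with $\eta^2G'(u)(G(u)-k)_+$, and using $G''\ge0$ and \eqref{e:A}, we obtain
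\begin{equation}\label{e:cacc}
\int\eta^2\|\nabla(v-k)_+\|_S^2\le4L^4\int(v-k)_+^2\|\nabla\eta\|_S^2\qquad(k\ge0).
\end{equation}
In the logarithmic case, testing with $\eta^2/(u+\varepsilon)$ also gives
\begin{equation}\label{e:log}
\int\eta^2\|\nabla v\|_S^2\le4L^4\int\|\nabla\eta\|_S^2 .
\end{equation}

We now combine Proposition~\ref{p:trace} with three classical devices: De Giorgi's iteration, Moser's logarithmic estimate, and the point selection of Krylov and Safonov, as used by DiBenedetto. See \cite{DGV12,GT} for the uniformly elliptic and parabolic theory.

\begin{lemma}[Local boundedness]\label{l:sup}
Suppose that $v\in H$ satisfies \eqref{e:cacc} for all cutoffs with compact support in $B(y,2t)$. Then $v\le C\,\N(v_+;y,2Kt)$ almost everywhere in $B(y,t)$.
\end{lemma}

\begin{proof}
For $j\ge0$, put $t_j:=t(1+2^{-j-1})$, and let $\eta_j$ be the cutoff centred at $y$ with $a=t_{j+1}$ and $b=t_j$. Given $k>0$, put
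\[
k_j:=k(1-2^{-j}),\qquad\varphi_j:=\eta_j(v-k_j)_+,\qquad N_j:=\N(\varphi_j;y,2Kt).
\]
On the support of $\eta_{j+1}$ we have $(v-k_{j+1})_+=(\varphi_j-2^{-j-1}k)_+$. By \eqref{e:cacc}, \eqref{e:cutoff}, and Proposition~\ref{p:trace},
\[
N_{j+1}^2\le C4^j\fint_{B(y,2t)}\sigma_{y,2t}\,(\varphi_j-2^{-j-1}k)_+^2\le C2^{qj}k^{2-q}N_j^q .
\]
In the same way, $N_0\le C\,\N(v_+;y,2Kt)$. The numbers $a_j:=N_j^2/k^2$ satisfy $a_{j+1}\le C2^{qj}a_j^{q/2}$ with $q/2>1$. They tend to $0$ as soon as $a_0$ is below a structural constant, and in that case $(v-k)_+=0$ almost everywhere in $B(y,t)$.
\end{proof}

\begin{lemma}[Growth]\label{l:growth}
Let $u\ge0$ be a solution in $B(y,4Kt)$ and let $0<\delta\le1$. If $|\{u\ge1\}\cap B(y,t)|\ge\delta|B(y,t)|$, then $u\ge e^{-C/\delta}$ almost everywhere in $B(y,t)$.
\end{lemma}

\begin{proof}
Replace $u$ by a nonnegative element of $H$ that agrees with it where $\D(\cdot,y)\le3Kt$, and put $v:=-\log(u+\varepsilon)$. Use \eqref{e:log} and \eqref{e:cutoff} with $a=2Kt$ and $b=3Kt$. Since the weight has bounded mean, this gives $\E(v_+;y,2Kt)\le C$. The function $v_+$ vanishes on a proportion at least $c\delta$ of $B(y,2Kt)$. By Lemma~\ref{l:poincare}, its mean over that ball is at most $C/\delta$. Lemma~\ref{l:sup} now gives $v\le C/\delta$ in $B(y,t)$. Let $\varepsilon\to0$.
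\end{proof}

\begin{theorem}[Harnack's inequality on GBD balls]\label{t:harnack}
Let $X,Y\subset\RR^n$ be convex bodies, let $S\colon X\to Y$ satisfy \eqref{H1} and \eqref{H2}, and let $A$ satisfy \eqref{e:A}. There are $C,\beta>0$, depending only on $n,\kappa,\Lambda,L$, with the following property. If $y\in X$, $t>0$, and $u$ is a solution in $B(y,2t)$, then $u$ has a continuous representative, and
\begin{equation}\label{e:osc}
\osc_{B(y,\tau)}u\le C(\tau/t)^\beta\osc_{B(y,t)}u\qquad(0<\tau\le t).
\end{equation}
If moreover $u\ge0$, then
\begin{equation}\label{e:harnack}
\sup_{B(y,t)}u\le C\inf_{B(y,t)}u .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: continuity.} Solutions are locally bounded by Lemma~\ref{l:sup}. Suppose that $u$ is a solution in $B(x,4K\tau)$, with finite essential infimum $m_-$ and essential supremum $m_+>m_-$ there. One of the nonnegative solutions
\[
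\frac{2(u-m_-)}{m_+-m_-},\qquad\frac{2(m_+-u)}{m_+-m_-}
\]
is at least $1$ on half of $B(x,\tau)$. By Lemma~\ref{l:growth}, the essential oscillation of $u$ on $B(x,\tau)$ is at most $(1-c)(m_+-m_-)$. Iteration gives a continuous representative, and it gives \eqref{e:osc} whenever $u$ is a solution in $B(y,t)$.

\emph{Step 2: spreading of positivity.} By Lemma~\ref{l:growth} with $\delta=2^{-n}$, there is a structural $b>0$ such that $\inf_{B(x,2\tau)}u\ge2^{-b}\inf_{B(x,\tau)}u$ for every solution $u\ge0$ in $B(x,8K\tau)$. Consequently, for every solution $u\ge0$ in $B(x,8Kr)$,
\begin{equation}\label{e:spread}
\inf_{B(x,r)}u\ge\Big(\frac{\tau}{2r}\Big)^b\inf_{B(x,\tau)}u\qquad(0<\tau\le r).
\end{equation}

\emph{Step 3: the inequality for solutions in a larger ball.} Let $u\ge0$ be a solution in $B(y,8K^4t)$. Put $m:=\inf_{B(y,t)}u$ and $R:=(2K)^b>1$. We claim that there is a structural $C_1$ such that, for $x\in B(y,Kt)$ and $0<\tau\le t$,
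\begin{equation}\label{e:claim}
\sup_{B(x,\tau)}u\le Ru(x)\quad\Longrightarrow\quad u(x)\le C_1(t/\tau)^bm .
\end{equation}
Indeed, the hypothesis of \eqref{e:claim} and Step~1 give $u\ge u(x)/2$ on $B(x,c\tau)$. We may apply \eqref{e:spread} with $r=K^2t$, because $B(x,8Kr)\subseteq B(y,8K^4t)$. Since $B(y,t)\subseteq B(x,r)$, the claim follows.

Suppose now that $u(x_0)>C_1Rm$ for some $x_0\in B(y,t)$, and put $\tau_j:=(2K)^{-j-1}t$. We construct points $x_j\in B(y,Kt)$ with $u(x_j)\ge R^ju(x_0)$ and $x_{j+1}\in B(x_j,\tau_j)$. Given $x_0,\dots,x_j$, we have $u(x_j)>C_1(t/\tau_j)^bm$. By \eqref{e:claim}, there is $x_{j+1}\in B(x_j,\tau_j)$ with $u(x_{j+1})>Ru(x_j)$. Repeated use of Proposition~\ref{p:geometry}\ref{g:triangle} gives
\[
\D(x_{j+1},x_0)\le\max_{0\le i\le j}K^{i+1}\tau_i<t,
\]
so $x_{j+1}\in B(y,Kt)$, as required. Thus $u$ is unbounded on $B(y,Kt)$, whose closure is a compact subset of $B(y,8K^4t)$. This contradicts continuity. Hence $\sup_{B(y,t)}u\le C_1Rm$.

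\emph{Step 4: chaining.} Let $u\ge0$ be a solution in $B(y,2t)$. By Proposition~\ref{p:geometry}\ref{g:engulf} and Step~3, there is a structural $c_1>0$ such that $\sup u\le C\inf u$ on $B(x,c_1t)$ for every $x\in B(y,t)$. Given $x,x'\in B(y,t)$, divide the segment between them into $J$ equal parts by points $z_0,\dots,z_J$. These lie in $B(y,t)$, by convexity. Monotonicity along the segment gives
\[
\D(z_{i+1},z_i)\le\kappa\rho(z_{i+1},z_i)\le\kappa\rho(x,x')/J\le Ct/J .
\]
For a structural $J$, this is less than $c_1t$. Applying the local inequality $J$ times proves \eqref{e:harnack}.
\end{proof}

\subsection{Equations with a bounded flux}

So far the decay of the second term in \eqref{e:means} has been used to control cutoffs. The decay of the first term controls a right-hand side in divergence form.

\begin{theorem}[Global H\"older estimate]\label{t:flux}
Let $X,Y,S,A$ be as in Theorem~\ref{t:harnack}. Put $T:=\diam X\cdot\diam Y$, and let $r$ be the inradius of $X$. For every $F\in L^\infty(X;\RR^n)$, there is $u\in H$, unique up to an additive constant, such that
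\begin{equation}\label{e:flux}
\int_X\scal{A\nabla u}{\nabla\varphi}=\int_X\scal{F}{\nabla\varphi}\qquad\text{for all }\varphi\in H .
\end{equation}
It has a representative satisfying, for all $x,y\in X$,
\[
|u(x)-u(y)|\le C\,\frac Tr\,\|F\|_\infty\Big(\frac{\D(x,y)}{T}\Big)^{\beta'}
\le C\,\frac Tr\,\|F\|_\infty\Big(\frac{\kappa\|x-y\|}{\diam X}\Big)^{\beta'},
\]
where $C,\beta'>0$ depend only on $n,\kappa,\Lambda,L$.
\end{theorem}

\begin{proof}
Put $\Phi:=T\|F\|_\infty/r$ and fix $x\in X$. Since $\D\le T$, we have $B(x,2T)=X$, and $U(x,2T)$ contains the Euclidean ball of radius $r$ about $0$. Proposition~\ref{p:means} gives
\begin{equation}\label{e:F}
t\fint_{B(x,t)}\scal{F}{MF}\le C\Phi^2(t/T)^{2\gamma}\qquad(0<t\le2T).
\end{equation}
By \eqref{e:CS}, the right-hand side of \eqref{e:flux} is therefore a bounded functional on $H/\RR$. The Lax--Milgram theorem gives existence and uniqueness, together with $\E(u;x,2T)\le C\Phi^2$.

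We now use Campanato's comparison argument. For $t\le2T$, let $H_0$ be the closure in $H$ of the Lipschitz functions with compact support in $B(x,t)$. Its image in $H/\RR$ is closed. Hence there is $w\in H_0$ that satisfies \eqref{e:flux} for all $\varphi\in H_0$. Testing with $w$ and using \eqref{e:CS} and \eqref{e:F}, we get
\[
\E(w;x,t)\le C\Phi^2(t/T)^{2\gamma}.
\]
The function $h:=u-w$ is a solution in $B(x,t)$. For $0<s\le1/(4K)$,
\[
\E(h;x,st)\le C\Big(\osc_{B(x,2st)}h\Big)^2\le Cs^{2\beta}\Big(\osc_{B(x,t/(2K))}h\Big)^2\le Cs^{2\beta}\E(h;x,t).
\]
The first inequality follows from \eqref{e:cacc} and \eqref{e:cutoff}, and the second from \eqref{e:osc}. The third follows from Lemmas~\ref{l:sup} and \ref{l:poincare}, applied to $\pm(h-h_{B(x,t)})$. Since $\E(w;x,st)\le s^{1-n}\E(w;x,t)$, we conclude that
\[
\E(u;x,st)\le C_2s^{2\beta}\E(u;x,t)+Cs^{1-n}\Phi^2(t/T)^{2\gamma}
\]
with a structural $C_2$. Put $\beta':=\frac12\min\{\beta,\gamma\}$, and fix $s$ so small that $C_2s^{2\beta}\le\frac12s^{2\beta'}$. Iterating from $t=2T$ yields
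\[
\E(u;x,\tau)\le C\Phi^2(\tau/T)^{2\beta'}\qquad(x\in X,\ 0<\tau\le2T).
\]

By Lemma~\ref{l:poincare}, the mean oscillation of $u$ on every ball of radius $\tau$ is at most $C\Phi(\tau/T)^{\beta'}$. This remains true for $\tau>2T$, since the ball is then $X$. Summing over dyadic radii shows that $u_{B(x,\tau)}$ converges as $\tau\to0$ to a limit $\tilde u(x)$, and that
\[
|\tilde u(x)-u_{B(x,\tau)}|\le C\Phi(\tau/T)^{\beta'} .
\]
We have $\tilde u=u$ almost everywhere, since doubling and the Vitali property give Lebesgue's differentiation theorem along dyadic radii. Finally, if $\tau>\D(x,y)$, then $B(x,\tau)\subseteq B(y,K\tau)$, and these balls have comparable volumes. The means of $u$ over them differ by at most $C\Phi(\tau/T)^{\beta'}$. Letting $\tau$ decrease to $\D(x,y)$ proves the first estimate. The second follows from $\D(x,y)\le\kappa\|x-y\|\diam Y$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

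For an angle-bounded operator between convex bodies with bounded distortion of volume, the Fitzpatrick distance takes over the role that the Bregman distance plays for the Monge--Amp\`ere equation. In Section~\ref{s:geometry}, its left balls controlled the means of $\nabla S$, and its right balls controlled the means of $(\nabla S)^{-1}$. In Section~\ref{s:harnack}, these estimates replaced the missing potential. They gave Harnack's inequality, H\"older continuity up to the boundary, and a two-sided estimate of the spectral gap. Example~\ref{ex:rot} shows that monotonicity alone does not suffice for the linearized operator.

\subsubsection*{Future work}

Our proof relies on the divergence structure. It leaves open whether Harnack's inequality holds for $\tr(A\nabla^2u)=0$ when $A$ is only assumed to satisfy \eqref{e:A}, as it does on interior sections when $S$ is a gradient. A local version that does not require a convex image, and a parabolic version with heat kernel bounds in terms of $\D$, would also be of interest. Finally, our constants depend on the dimension. The sharp dependence in Corollary~\ref{c:gap} would indicate whether operators that are not gradients can serve as efficient preconditioners for sampling.

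\begin{thebibliography}{99}\small

\bibitem{AFT98} H.~Aimar, L.~Forzani, and R.~Toledano, Balls and quasi-metrics: a space of homogeneous type modeling the real analysis related to the Monge--Amp\`ere equation, \emph{J. Fourier Anal. Appl.} 4 (1998), 377--381.

\bibitem{AA99} G.~Alberti and L.~Ambrosio, A geometrical approach to monotone functions in $\RR^n$, \emph{Math. Z.} 230 (1999), 259--316.

\bibitem{Ant25} R.~Anttila, An approach to sub-Gaussian heat kernel estimates via analysis on metric spaces, preprint, 2025.

\bibitem{BB04} M.~T.~Barlow and R.~F.~Bass, Stability of parabolic Harnack inequalities, \emph{Trans. Amer. Math. Soc.} 356 (2004), 1501--1533.

\bibitem{Bre67} L.~M.~Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, \emph{USSR Comput. Math. Math. Phys.} 7 (1967), 200--217.

\bibitem{BrB75} H.~Brezis and F.~E.~Browder, Nonlinear integral equations and systems of Hammerstein type, \emph{Adv. Math.} 18 (1975), 115--147.

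\bibitem{BDL21} R.~S.~Burachik, M.~N.~Dao, and S.~B.~Lindstrom, The generalized Bregman distance, \emph{SIAM J. Optim.} 31 (2021), 404--424; arXiv:1909.08206.

\bibitem{BDL21b} R.~S.~Burachik, M.~N.~Dao, and S.~B.~Lindstrom, Generalized Bregman envelopes and proximity operators, \emph{J. Optim. Theory Appl.} 190 (2021), 744--778; arXiv:2102.10730.

\bibitem{BML18} R.~S.~Burachik and J.~E.~Mart\'inez-Legaz, On Bregman-type distances for convex functions and maximally monotone operators, \emph{Set-Valued Var. Anal.} 26 (2018), 369--384.

\bibitem{Caf92} L.~A.~Caffarelli, Boundary regularity of maps with convex potentials, \emph{Comm. Pure Appl. Math.} 45 (1992), 1141--1151.

\bibitem{CG97} L.~A.~Caffarelli and C.~E.~Guti\'errez, Properties of the solutions of the linearized Monge--Amp\`ere equation, \emph{Amer. J. Math.} 119 (1997), 423--465.

\bibitem{CW86} S.~Chanillo and R.~L.~Wheeden, Harnack's inequality and mean-value inequalities for solutions of degenerate elliptic equations, \emph{Comm. Partial Differential Equations} 11 (1986), 1111--1134.

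\bibitem{DGV12} E.~DiBenedetto, U.~Gianazza, and V.~Vespri, \emph{Harnack's Inequality for Degenerate and Singular Parabolic Equations}, Springer, 2012.

\bibitem{Fit88} S.~Fitzpatrick, Representing monotone operators by convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{FPW98} B.~Franchi, C.~P\'erez, and R.~L.~Wheeden, Self-improving properties of John--Nirenberg and Poincar\'e inequalities on spaces of homogeneous type, \emph{J. Funct. Anal.} 153 (1998), 108--146.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{HK00} P.~Haj{\l}asz and P.~Koskela, Sobolev met Poincar\'e, \emph{Mem. Amer. Math. Soc.} 145 (2000), no.~688.

\bibitem{JS22} Y.~Jhaveri and O.~Savin, On the regularity of optimal transports between degenerate densities, arXiv:2105.04312.

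\bibitem{Le18} N.~Q.~Le, H\"older regularity of the 2D dual semigeostrophic equations via analysis of linearized Monge--Amp\`ere equations, \emph{Comm. Math. Phys.} 360 (2018), 271--305.

\bibitem{Loe05} G.~Loeper, On the regularity of the polar factorization for time dependent maps, \emph{Calc. Var. Partial Differential Equations} 22 (2005), 343--374.

\bibitem{Mal13} D.~Maldonado, The Monge--Amp\`ere quasi-metric structure admits a Sobolev inequality, \emph{Math. Res. Lett.} 20 (2013), 527--536.

\bibitem{Mal14} D.~Maldonado, On the $W^{2,1+\varepsilon}$-estimates for the Monge--Amp\`ere equation and related real analysis, \emph{Calc. Var. Partial Differential Equations} 50 (2014), 93--114.

\bibitem{RW} R.~T.~Rockafellar and R.~J-B~Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{SY18} O.~Savin and H.~Yu, Global $W^{2,1+\varepsilon}$ estimates for Monge--Amp\`ere equation with natural boundary condition, arXiv:1811.12531.

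\bibitem{TW08} G.-J.~Tian and X.-J.~Wang, A class of Sobolev type inequalities, \emph{Methods Appl. Anal.} 15 (2008), 263--276.

\bibitem{LW25} L.~Wang, Interior H\"older regularity of the linearized Monge--Amp\`ere equation, \emph{Calc. Var. Partial Differential Equations} 64 (2025).

\bibitem{Wan95} X.-J.~Wang, Some counterexamples to the regularity of Monge--Amp\`ere equations, \emph{Proc. Amer. Math. Soc.} 123 (1995), 841--845.

\end{thebibliography}

\end{document}
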